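# Independence tests need 2d+1 variables: a sharp threshold for stable recovery of linear non-Gaussian models

Claude

*Autonomous unpublished manuscript*

## Main Objectives and Outline

OptLiNGAM (Oh, Han and Park, 2025) learns a linear non-Gaussian acyclic model (LiNGAM) with $p$ nodes and indegree $d$ by testing independence between regression residuals. Each test involves at most $d+2$ variables. Its $d\log(p/d)$ guarantee assumes that the relevant dependences are bounded away from zero. We determine how many variables a test needs when that assumption is replaced by a condition on edge strength.

- **Lower bound.** For $p\gtrsim d^3\log p$, we construct two LiNGAMs that orient an edge in opposite directions. They have indegree $d$, outdegree 2, weights in $\{\pm1,3/2\}$ and i.i.d. errors. Their residual dependences on at most $2d$ variables agree to within $e^{-\Omega(p/d^2)}$. An algorithm that sees only these dependences needs exponentially accurate estimates of them.
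- **Matching upper bound.** Tests on $2d+1$ variables need only constant accuracy and $O(d\log(ep/d))$ samples. This requires sub-Gaussian errors bounded away from Gaussianity, the edge strength condition, and a known bound $d$. It requires no faithfulness, condition number or dependence gap assumption.

Sections 1 and 2 give the setting and earlier work. Section 3 presents the population results, and Section 4 the algorithm and bounds. Proofs are in the appendices.

## 1. Introduction

### Definitions

Let $G$ be a DAG on $V=\{1,\dots,p\}$, and let
$$X_j=\sum_{k\in \mathrm{Pa}(j)}\beta_{k,j}X_k+\epsilon_j ,$$
where the errors are independent and centered, with variances $\sigma_j^2>0$.

- Write $\|\phi\|=(\mathbb E\phi^2)^{1/2}$ and $\phi^*=\phi/\|\phi\|$.
- $e_{j,A}$ is the least squares residual of $X_j$ on $X_A$, with $e_{j,\emptyset}=X_j$. Hats denote sample versions.
- The **order** of a pair $(e_{i,A},e_{j,B})$ is $|A\cup B\cup\{i,j\}|$.
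- A set is **ancestral** if it contains the parents of all its members.

### Model class

For $K\ge2$ and $1\le d\le p$, the class $\mathcal F_K(p,d)$ consists of the models of indegree at most $d$ that satisfy the following.

- **(A1) Errors.** For all $j$ and real $t$, $\mathbb Ee^{t\epsilon_j^*}\le e^{Kt^2/2}$. The Wasserstein-1 distance from $\epsilon_j^*$ to $N(0,1)$ is at least $1/K$.
- **(A2) Edge strength.** Put $\beta_{j,j}=1$. For all $j$, all $k\in\mathrm{Pa}(j)\cup\{j\}$ and all $A\not\ni k$ with $|A|\le2d$, we have $|\beta_{k,j}|\,\|e_{k,A}\|\ge\sigma_j/K$.

Both conditions are invariant under rescaling the variables. To check (A2), one can use
$$\|e_{k,A}\|^{-2}\le(\Sigma^{-1})_{kk}=\sigma_k^{-2}+\sum_{c\in\mathrm{Ch}(k)}\beta_{k,c}^2\sigma_c^{-2}.\tag{1}$$

Suppose the error variances and nonzero absolute weights lie between two positive constants. Then (A2) holds, with $K$ independent of $p$, in each of these cases.

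- The outdegree is bounded, by (1). The variances and the condition number may be exponentially large.
- The least eigenvalue of $\Sigma$ is bounded below.
- Both $d$ and the variances are bounded, as in the hub graphs simulated by Oh et al. (2025). Indeed, $\|e_{k,A}\|^2$ is a ratio of principal minors, and $\prod_{i\in S}\sigma_i^2\le\det\Sigma_{S,S}\le\prod_{i\in S}\Sigma_{ii}$.

### Test-based algorithms

A **dependence measure** $\mathcal D$ assigns a number to the law of each pair of unit-variance linear combinations of the errors. We require that

1. it is zero on independent pairs;
2. it takes one fixed value on all pairs $(\phi,\pm\phi)$;
3. $|\mathcal D(\phi,\psi)-\mathcal D(\tilde\phi,\tilde\psi)|\le\Lambda(\|\phi-\tilde\phi\|+\|\psi-\tilde\psi\|)$, for a fixed constant $\Lambda$.

OptLiNGAM thresholds the sample version of
$$T(\phi,\psi)=\frac{\mathrm{dcov}^2(\phi,\psi)}{\mathbb E|\phi_1-\phi_2|\;\mathbb E|\psi_1-\psi_2|},$$
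where subscripts denote independent copies. Choosing its significance level amounts to choosing the threshold. Under (A1), examples of dependence measures are absolute correlation $\rho$, squared distance correlation, and $\min(T,t_K)$ for a constant $t_K>0$ (Appendix A).

A **test-based algorithm of order $k$ and tolerance $\tau$** adaptively names a dependence measure and a residual pair of order at most $k$. It receives the value for the standardized pair, up to an additive error $\tau$, and has no other access to the model. It *recovers* a class if it returns $G$ with probability at least $2/3$, for every model in the class and all permitted answers.

This is the analogue for independence tests of the statistical query model (Kearns, 1998). By Lemma 8 below, $n$ samples provide tolerance $O_K(\sqrt{d\log(ep/d)/n})$ for $\rho$ and $T$ at order $2d+1$.

## 2. Recent Works on LiNGAMs

**Residual independence.**

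- Shimizu et al. (2011) regress on all earlier variables. Zhao et al. (2022) regress on Markov blankets. Wang and Drton (2020) use small adjustment sets under parental faithfulness.
- Oh et al. (2025) prove that order $d+2$ identifies every LiNGAM when the tests are exact. Their finite-sample theorem uses regularity conditions that include a separation constant for $T$.
- Their extension to cyclic models (Oh et al., 2026) assumes eigenvalue bounds, and its sample bound depends on separation margins. Our results are consistent with both papers, and show that such margins can be exponentially small even when every edge is strong.

**Learning without condition numbers.**

- Misra et al. (2020) learn undirected Gaussian models by checking a candidate neighborhood against every second set of $d$ variables. Daskalakis et al. (2025) adapt this to equal-variance Gaussian DAGs.
- We borrow this device, and (A2) is modeled on their edge strength parameters. Here the error variances are unknown and unequal, and the ordering comes from non-Gaussianity.

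**Limits of testing.**

- Uhler et al. (2013) show that strong faithfulness is restrictive for Gaussian models.
- Kocaoglu (2023) characterizes what exact conditional independences of bounded order reveal.
- We know of no earlier result separating the order needed for exact identification of LiNGAMs from the order needed for stable recovery.

## 3. New Properties of LiNGAMs

### Example

Take the path $X_j=\beta_jX_{j-1}+\epsilon_j$ with unit error variances, and suppose nodes $1,\dots,j-1$ have been placed. The false parent set $\{j-2\}$ leaves the residual $\beta_j\epsilon_{j-1}+\epsilon_j$.

Among the variables that OptLiNGAM tests against this residual, only $X_{j-1}$ depends on it. Moreover, $X_{j-1}^*$ is within $2/\|X_{j-1}\|$ of a variable independent of it. With weights $3/2$, this distance is exponentially small in $j$.

On a path, a better choice of tests repairs the problem. The next two results show how large those tests must be in general.

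### A stable certificate of order 2d+1

> **Proposition 1.** There is $\tau_K\in(0,t_K]$, depending only on $K$, with the following property. Take a model in $\mathcal F_K(p,d)$, an ancestral set $\mathcal R$, a node $j\notin\mathcal R$, and $C\subset\mathcal R$ with $|C|\le d$. For $D\subset V\setminus(C\cup\{j\})$ with $1\le|D|\le d$, and $\ell\in D$, put
> $$\rho_D=\rho(e_{j,C},\,e_{j,C\cup D}),\qquad T_{D,\ell}=T\big(e_{j,C},\,e_{\ell,\,C\cup\{j\}\cup (D\setminus\{\ell\})}\big).$$
> (i) If $\mathrm{Pa}(j)\subset C$, then every $\rho_D\ge1/K$ and every $T_{D,\ell}=0$.
>
> (ii) Otherwise, some $\rho_D\le1/(4K)$ or some $T_{D,\ell}\ge\tau_K$.

The correlation $\rho_D$ detects residuals in which $\epsilon_j$ is swamped by other terms. Such a residual can be nearly Gaussian, and can then pass tests of the second kind.

### Two models that agree up to order 2d

Let $H$ be the undirected graph on $\mathbb Z_{3d-1}$ that joins $i$ and $i'$ when $i-i'\in\{d,\dots,2d-1\}$. This is the $d$-regular Andrásfai graph. We call its edges **links**, and give each link $g$ an arbitrary head $g^+$ and tail $g^-$. Partition its vertices into
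$$S_1=\{0,\dots,d-1\},\qquad S_2=\{d,\dots,2d-1\},\qquad S_3=\{2d,\dots,3d-2\}.$$

Let $h=\lfloor p/(8d^2)\rfloor$. All errors below are i.i.d. with mean zero and variance one. Each link carries a chain, and each vertex carries one variable:
$$Z_{g,0}=\epsilon_{g,0},\qquad Z_{g,t}=\tfrac32Z_{g,t-1}+\epsilon_{g,t}\quad(1\le t\le2h),$$
$$U_i=\sum_{g:\,g^+=i}Z_{g,2h}-\sum_{g:\,g^-=i}Z_{g,2h}+\epsilon_i .$$
Write $U(S)=\sum_{i\in S}U_i$. The models differ only in their last two equations:
$$\begin{aligned}P:&\quad Y_1=U(S_1)+\epsilon_{Y_1}, &Y_2&=-Y_1-U(S_3)+\epsilon_{Y_2},\\ P':&\quad Y_2=U(S_2)+\epsilon_{Y_2}, &Y_1&=-Y_2-U(S_3)+\epsilon_{Y_1}.\end{aligned}$$

For $p\ge9d^2$ this uses at most $p$ nodes, and we make the rest isolated. Both models have indegree $d$ and outdegree 2. By (1), they belong to $\mathcal F_K(p,d)$ whenever the error law satisfies (A1). Standardized uniform and Beta$(1/2,1/2)$ errors qualify for a suitable $K$.

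The chains act as large masks that cancel in $\sum_iU_i$. This idea comes from the dining cryptographers protocol (Chaum, 1988).

> **Theorem 2.** There is an absolute constant $c_0$ such that the following holds for $p\ge2$ with $p\ge c_0d^3\log p$. Put $\delta=e^{-p/(25d^2)}$, and generate $P$ and $P'$ from the same errors. For every residual pair of order at most $2d$, one can move each standardized residual by at most $\delta$, to another unit-variance combination of the errors, so that one of the following holds.
>
> (i) The pair is the same in the two models.
>
> (ii) The pair is independent in both models.
>
> (iii) The pair is perfectly correlated in both models.

## 4. Proposed Algorithm

### Dependency score

With $D$ and $\ell$ ranging as in Proposition 1, define
$$\widehat{\mathcal S}^+(j,C)=\#\{D:\hat\rho_D\le1/(2K)\}+\#\{(D,\ell):\widehat T_{D,\ell}>\tau_K/2\}.$$

### Algorithm

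**Input:** the sample, and the bounds $d$ and $K$.

1. Set $\mathcal R=\emptyset$.
2. While $\mathcal R\ne V$:
   - Among $j\notin\mathcal R$ and $C\subset\mathcal R$ with $|C|\le d$ and $\widehat{\mathcal S}^+(j,C)=0$, choose a pair with smallest $|C|$. Report failure if there is none.
   - Set $\widehat{\mathrm{Pa}}(j)=C$ and add $j$ to $\mathcal R$.

**Output:** the graph with these parent sets.

### Theoretical results

> **Theorem 3 (Consistency).** There is $c_K$, depending only on $K$, such that for every model in $\mathcal F_K(p,d)$ the algorithm returns $G$ with probability at least $1-1/p$ when $n\ge c_K\,d\log(ep/d)$. As a test-based algorithm, it has order $2d+1$ and recovers the class at tolerance $\min\{\tau_K/3,\,1/(5K)\}$.

> **Theorem 4 (Lower bound).** Let $p$ and $d$ be as in Theorem 2, and let the error law satisfy (A1).
>
> (i) No test-based algorithm of order at most $2d$ and tolerance $\tau\ge2\Lambda e^{-p/(25d^2)}$ recovers $\{P,P'\}$. This holds with unlimited queries and computation, even if only the direction of the edge between $Y_1$ and $Y_2$ is requested.
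>
> (ii) Fix a dependence measure $\mathcal D$. For all thresholds $\theta$ outside a set of Lebesgue measure at most $4\Lambda e^{-p/(50d^2)}$, the exact verdicts $\mathbf 1\{\mathcal D>\theta\}$ agree in $P$ and $P'$ on all pairs of order at most $2d$.

Part (ii) shows that the obstruction does not depend on adversarial answers. Since $d+2\le2d$ for $d\ge2$, the theorem covers every test-based algorithm whose tests are as small as those of OptLiNGAM. For OptLiNGAM itself, we also have a statement about actual samples.

> **Proposition 5 (OptLiNGAM cannot be stably tuned).** There are absolute constants $K$ and $c_1$ such that, for each $p\ge12$, two models in $\mathcal F_K(p,2)$ have the following property. For every $n\ge c_1\log p$, the thresholds on $\widehat T$ at which OptLiNGAM recovers each model with probability at least $2/3$ form a set of Lebesgue measure at most $c_1(2/3)^p$.

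> **Corollary 6 (Optimal order).** Fix $d\ge1$ and a $K$ that admits uniform errors. Let $\Lambda$ be large enough to admit $\rho$ and $\min(T,t_K)$. The least order at which a test-based algorithm recovers $\mathcal F_K(p,d)$ for all large $p$, at a positive tolerance independent of $p$, is exactly $2d+1$. The answer is the same if tolerance $e^{-o(p)}$ is allowed.

The sample size in Theorem 3 is also optimal up to a factor $\log(2d)$, for such $K$, large $p$ and $d\le p/4$. To see this, give one sink $d$ unit-weight parents among $p-1$ independent sources, with standardized uniform errors. One sample carries at most $\frac12\log(2\pi e(d+1)/12)$ nats about the parent set. Fano's inequality then requires $n\gtrsim d\log(p/d)/\log(2d)$.

### Comparison to existing algorithms

| Method | Variables per test | Guarantee | Main conditions |
|---|---|---|---|
| OptLiNGAM | $d+2$ | $n=O(d\log(p/d))$ | Separation of $T$ and other regularity conditions |
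| Daskalakis et al. (2025) | $2d+1$ | $n=O(d\log(p/d))$ | Gaussian errors, equal variances, edge strength |
| Any test-based algorithm | at most $2d$ | Needs tolerance $e^{-\Omega(p/d^2)}$ | $\mathcal F_K(p,d)$, $p\gtrsim d^3\log p$ |
| Proposed algorithm | $2d+1$ | $n=O(d\log(ep/d))$ | $\mathcal F_K(p,d)$, known $d$ and $K$ |

## 5. Discussion

**Summary.**

- Order $d+2$ identifies a LiNGAM. For $d\ge2$, identification by independence tests can nevertheless be exponentially unstable at every order from $d+2$ to $2d$.
- At order $2d+1$, the dependence gap follows from (A1) and (A2), with a constant independent of $p$ and $d$.

**Limitations and future works.**

- The lower bound does not cover methods that compare residual variances, such as best subset selection. These can separate $P$ from $P'$. The least order needed by such methods on $\mathcal F_K(p,d)$ remains open.
- The proposed algorithm performs $p^{2d+O(1)}$ tests and, unlike OptLiNGAM, needs an indegree bound.
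- The constant $\tau_K$ comes from compactness. A sharp explicit value would be useful.

## References

- Chaum, D. (1988). The dining cryptographers problem. *Journal of Cryptology*, 1, 65–75.
- Daskalakis, C., Kandiros, V., & Yao, R. (2025). Learning Gaussian DAG models without condition number bounds. arXiv:2511.06164.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA*, 58, 13–30.
- Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *JACM*, 45, 983–1006.
- Kocaoglu, M. (2023). Characterization and learning of causal graphs with small conditioning sets. *NeurIPS*.
- Misra, S., Vuffray, M., & Lokhov, A. (2020). Information theoretic optimal learning of Gaussian graphical models. *COLT*.
- Oh, S., Han, S., & Park, G. (2025). Optimal estimation of linear non-Gaussian structure equation models. *AISTATS*, PMLR 258, 748–756.
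- Oh, S., Han, S., & Park, G. (2026). The statistical cost of causal discovery with feedback. arXiv:2609.34050.
- Shimizu, S., et al. (2011). DirectLiNGAM. *JMLR*, 12, 1225–1248.
- Székely, G., Rizzo, M., & Bakirov, N. (2007). Measuring and testing dependence by correlation of distances. *Annals of Statistics*, 35, 2769–2794.
- Uhler, C., Raskutti, G., Bühlmann, P., & Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. *Annals of Statistics*, 41, 436–463.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Wang, Y. S., & Drton, M. (2020). High-dimensional causal discovery under non-Gaussianity. *Biometrika*, 107, 41–59.
- Wei, V. (1991). Generalized Hamming weights for linear codes. *IEEE Transactions on Information Theory*, 37, 1412–1418.
- Zhao, R., He, X., & Wang, J. (2022). Learning linear non-Gaussian directed acyclic graph with diverging number of nodes. *JMLR*, 23(269), 1–34.

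## Appendix A. Residuals and Distance Covariance

With subscripts denoting independent copies, $\mathrm{dcov}^2=I_1+I_2-2I_3$, where
$$I_1=\mathbb E|\phi_1-\phi_2||\psi_1-\psi_2|,\quad I_2=\mathbb E|\phi_1-\phi_2|\,\mathbb E|\psi_1-\psi_2|,\quad I_3=\mathbb E|\phi_1-\phi_3||\psi_2-\psi_3|.$$
It vanishes exactly on independent pairs (Székely et al., 2007). We use three further facts.

- By Cauchy–Schwarz, each $I_m$ is Lipschitz in $(\phi,\psi)$ on bounded subsets of $L^2$. This also applies to empirical distributions. Hence $T$ is Lipschitz there wherever $I_2$ is bounded below.
- Under (A1), every unit-variance combination $\phi$ of the errors satisfies $\mathbb Ee^{t\phi}\le e^{Kt^2/2}$. The inequality $\mathbb E\zeta^2\le(\mathbb E|\zeta|)^{2/3}(\mathbb E\zeta^4)^{1/3}$, applied to $\zeta=\phi_1-\phi_2$, bounds $I_2$ below in terms of $K$.
- The standardized laws satisfying this sub-Gaussian bound form a compact set in Wasserstein-2 distance. No such variable is independent of itself, so $T(\phi,\pm\phi)\ge t_K$ for some $t_K>0$.

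These facts justify the examples of dependence measures in Section 1.

**Lemma 7.** Let $x=(x_k)$ and $y=(y_k)$ be finite families in inner product spaces, with $x$ linearly independent. Let $a^\top x$ and $b^\top y$ be the residuals of the same coordinate on the same set of other coordinates.

(a) If $\big|\|v^\top y\|^2-\|v^\top x\|^2\big|\le s\|v^\top x\|^2$ for all $v$, with $s\le1/2$, then $\|(b-a)^\top y\|\le2s\|a^\top x\|$.

(b) If the families lie in one space and $\|v^\top(y-x)\|\le s\|v^\top x\|$ for all $v$, with $s\le1/6$, then the standardized residuals differ by at most $14s$.

*Proof.* The vector $r=b-a$ is supported on the regressors. The normal equations give
$$\|r^\top y\|^2=\langle r^\top x,a^\top x\rangle-\langle r^\top y,a^\top y\rangle\le s\|r^\top x\|\|a^\top x\|\le\sqrt2\,s\|r^\top y\|\|a^\top x\|.$$
This proves (a). In (b), the hypothesis of (a) holds with $3s$, so $\|b^\top y-a^\top x\|\le7s\|a^\top x\|$. Standardizing costs at most a factor 2. ∎

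**Lemma 8.** Assume (A1). Let $0<t\le1$, and let $n$ be at least a sufficiently large $K$-dependent multiple of $t^{-2}d\log(ep/d)$. With probability at least $1-1/p$, all of the following hold.

- Every pair of order at most $2d+1$ has $|\hat\rho-\rho|\le t$ and $|\widehat T-T|\le t$.
- For these pairs, after standardization, $\widehat I_2$ is bounded below in terms of $K$.
- $\frac12\Sigma_{Q,Q}\preceq\widehat\Sigma_{Q,Q}\preceq2\Sigma_{Q,Q}$ whenever $|Q|\le2d+1$.

*Proof.* Let $s$ be a small $K$-dependent multiple of $t$. The vector $\Sigma_{Q,Q}^{-1/2}X_Q$ is isotropic and sub-Gaussian, with a constant depending only on $K$. By the covariance bound for such vectors (Vershynin, 2018, Theorem 4.6.1),
$$(1-s)\Sigma_{Q,Q}\preceq\widehat\Sigma_{Q,Q}\preceq(1+s)\Sigma_{Q,Q}$$
except with probability $2\exp(O_K(d)-\Omega_K(ns^2))$.

Scale each residual by its population norm. By Lemma 7(a), the fitted residual is then within $2s$, in empirical norm, of the sampled values of the population residual. This controls $\hat\rho$. It also shows that replacing fitted residuals by population residuals changes each $\widehat I_m$ by $O(s)$.

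For population residuals, consider $\widehat I_1$, $\widehat I_3-\widehat I_1/n$ and the two factors of $\widehat I_2$. Up to factors $1-O(1/n)$, they are U-statistics of order at most three with sub-exponential kernels. Such a statistic is an average of means of at least $\lfloor n/3\rfloor$ independent terms (Hoeffding, 1963). Jensen's and Bernstein's inequalities bound the probability of a deviation exceeding $s$ by $2e^{-\Omega_K(ns^2)}$.

There are $\exp(O(d\log(ep/d)))$ sets and pairs, and $\log p\le d\log(ep/d)$. A union bound and the lower bound on $I_2$ finish the proof. ∎

## Appendix B. The Upper Bound

We need a Darmois–Skitovitch theorem that is uniform in the number of summands. The proof uses zeros of entire functions, a classical device in characterizations of the normal law.

**Lemma 9.** Under (A1), there is $\tau_K>0$ with the following property. If two unit-variance combinations $\phi,\psi$ of the errors both have coefficient at least $1/(4K)$ in absolute value on the same $\epsilon_j^*$, then $T(\phi,\psi)\ge\tau_K$.

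*Proof.* Write $\phi=a\eta+\tilde\phi$ and $\psi=b\eta+\tilde\psi$, where $\eta=\epsilon_j^*$ is independent of $(\tilde\phi,\tilde\psi)$. Suppose that $T\to0$ along a sequence of such pairs.

All the variables are uniformly sub-Gaussian. Along a subsequence, $a$ and $b$ converge, and the laws of $\eta$ and $(\tilde\phi,\tilde\psi)$ converge in Wasserstein-2 distance. In the limit, $ab\ne0$, the variable $\eta$ is standardized and non-Gaussian, and $\phi$ and $\psi$ are independent.

The limiting moment generating functions are entire, and on $\mathbb C^2$ they satisfy
$$M_\phi(z)M_\psi(w)=M_\eta(az+bw)\,M_{\tilde\phi,\tilde\psi}(z,w).$$
Also $|M_\eta(z)|\le e^{K|z|^2/2}$. If $M_\eta$ had no zero, Hadamard's factorization theorem would make it the exponential of a quadratic, and $\eta$ would be Gaussian. So $M_\eta(z_0)=0$ for some $z_0$.

It follows that $M_\phi(z)\,M_\psi((z_0-az)/b)=0$ for all $z$. Neither entire factor vanishes identically, which is a contradiction. ∎

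We decrease $\tau_K$ if necessary so that $\tau_K\le t_K$.

**Proof of Proposition 1.** Since the regressions are nested, $\rho_D=\|e_{j,C\cup D}\|/\|e_{j,C}\|$. The set $C$ contains no descendant of $j$.

(i) Here $e_{j,C}=\epsilon_j$, so (A2) gives $\rho_D\ge1/K$. The second residual in $T_{D,\ell}$ is uncorrelated with $X_j$ and $X_C$, hence with $\epsilon_j$. It is therefore a combination of the other errors, and is independent of $\epsilon_j$.

(ii) Take $D=\mathrm{Pa}(j)\setminus C$ and any $\ell\in D$. The coefficient of $\epsilon_j^*$ in $e_{j,C}^*$ is $a=\sigma_j/\|e_{j,C}\|$. Since $\|e_{j,C\cup D}\|\le\sigma_j$, we have $\rho_D\le a$. We are done if $a\le1/(4K)$.

Otherwise, let $f$ be the second residual in $T_{D,\ell}$. It is uncorrelated with $X_j$ and with every parent of $j$ except $\ell$. Hence
$$\mathrm{Cov}(f,\epsilon_j)=-\beta_{\ell,j}\|f\|^2 .$$
The coefficient of $\epsilon_j^*$ in $f^*$ thus has absolute value $|\beta_{\ell,j}|\|f\|/\sigma_j$. This is at least $1/K$ by (A2), because $f$ has at most $2d$ regressors. Lemma 9 gives $T_{D,\ell}\ge\tau_K$. ∎

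**Proof of Theorem 3.** Suppose all values of $\rho$, and of $T$ or $\min(T,t_K)$, are known to the stated tolerance. By Proposition 1, for ancestral $\mathcal R$ the score is zero exactly when $\mathrm{Pa}(j)\subset C$.

Such a pair exists while $\mathcal R\ne V$. One with smallest $|C|$ has $C=\mathrm{Pa}(j)$, and adding $j$ keeps $\mathcal R$ ancestral. By induction the output is $G$. Lemma 8 supplies the tolerance at the stated sample size. ∎

## Appendix C. Proof of Theorem 2

### Which combinations cancel the masks

Call the nodes $U_i$, $Y_1$ and $Y_2$ the **core**. A core vector $v$ has coordinates $v_i$ on the $U_i$, and $y_1,y_2$ on $Y_1,Y_2$. Put $y_3=0$, and define
$$\pi_i=v_i+y_s\quad(i\in S_s),\qquad \lambda_g(v)=\pi_{g^+}-\pi_{g^-}.$$
We call $\pi$ the potential of $v$.

Since $\sum_iU_i=\sum_i\epsilon_i$, in both models $Y_s-U(S_s)$ involves only core errors. So in both models
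$$v^\top X=\sum_g\lambda_g(v)Z_{g,2h}+(\text{a combination of core errors}).\tag{2}$$

The **footprint** $\mathrm{fp}(v)$ consists of the support of $v$ and the links $g$ with $\lambda_g(v)\neq0$. For a set $F$ of core nodes and links, let $\mathcal N(F)$ be the linear space of core vectors with footprint in $F$.

**Lemma 10.**

(a) A nonzero core vector with $|\mathrm{fp}(v)|\le2d-1$ is a multiple of the coefficient vector of one of
$$U_i,\qquad Y_1-U(S_1),\qquad Y_2-U(S_2),\qquad Y_1+Y_2+U(S_3).\tag{3}$$

(b) If $|F|\le2d$, then $\dim\mathcal N(F)\le1$.

In coding terms, (b) is a bound on the second generalized Hamming weight (Wei, 1991).

*Proof.* (a) We distinguish three cases.

*The potential is a constant $t$.* If $t=0$, then $v$ is a combination of the second and third vectors in (3). Its support has size $2d+2$ unless only one of them appears.

If $t\ne0$, the support contains $S_3$. For $s=1,2$, it contains $Y_s$ if $y_s=t$, and all of $S_s$ otherwise. So either $v$ is a multiple of the last vector in (3), or its support has size at least $2d$. In particular, every nonzero vector of constant potential has support of size at least $d+1$.

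*The potential is nonconstant, but constant away from one vertex $i$.* Then $d$ links lie in the footprint, and $v$ differs only at $U_i$ from a vector $v^0$ of constant potential. If $v^0\ne0$, the support of $v$ has size at least $d$, so $|\mathrm{fp}(v)|\ge2d$. Hence $v^0=0$, and $v$ is supported on $U_i$.

*The remaining case.* Here $d\ge2$, and the level sets of $\pi$ can be grouped into two parts, each with at least two vertices. The smaller part has size $a$ with
$$2\le a\le\lfloor(3d-1)/2\rfloor\le2d-2 .$$

The graph $H$ has no triangle, because three numbers in $[d,2d-1]$ sum to a number in $[3d,6d-3]$, which is not a multiple of $3d-1$. By Mantel's theorem, the smaller part spans at most $a^2/4$ links. So at least $da-a^2/2\ge2d-2$ links leave it, and all lie in the footprint.

Thus $v$ has a single nonzero coordinate. A coordinate $U_i$ belongs to the previous case, so it must be some $Y_s$. But $S_s$ spans no link, so the footprint then has size $1+d^2\ge2d$, a contradiction.

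(b) Suppose $\dim\mathcal N(F)\ge2$. Imposing one linear condition gives a nonzero $v\in\mathcal N(F)$ whose footprint misses an element of $F$. Likewise there is a nonzero $w\in\mathcal N(F)$ whose footprint misses an element of $\mathrm{fp}(v)$.

By (a), $v$ and $w$ are multiples of distinct vectors in (3). Those have footprints of size $d+1$, and any two of the footprints share at most one element. Hence $|F|\ge2d+1$, a contradiction. ∎

### Two estimates

Put $M=(3/2)^h$ and $\Gamma=(2d^3)^d$. Let $|F|\le2d$, and consider the map $v\mapsto(\lambda_g(v))_{g\notin F}$ on core vectors supported in $F$. Its kernel is $\mathcal N(F)$.

Its matrix has integer entries and at most $2d$ columns, each of squared norm at most $d^2$. The nonzero eigenvalues of its Gram matrix are at most $2d^3$, and their product is a positive integer. So every nonzero singular value is at least $1/\Gamma$.

For a node set $A$ with $|A|\le2d$, define two sets of size at most $2d$.

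- $F(A)$ consists of the core nodes in $A$ and the links whose chains meet $A$.
- $F^+(A)$ consists of the core nodes in $A$ and the links $g$ such that $Z_{g,t}\in A$ for some $t\ge h$.

Let $v$ be supported on $A$, with core part $v^c$. By (2), the coefficient of $\epsilon_{g,0}$ in $v^\top X$ is $M^2\lambda_g(v^c)$ for $g\notin F(A)$. The coefficient of $\epsilon_{g,h}$ is $M\lambda_g(v^c)$ for $g\notin F^+(A)$. Therefore, in Euclidean distance,
$$\mathrm{dist}\big(v^c,\mathcal N(F(A))\big)\le\Gamma M^{-2}\|v^\top X\|,\tag{4}$$
$$\mathrm{dist}\big(v^c,\mathcal N(F^+(A))\big)\le\Gamma M^{-1}\|v^\top X\|.\tag{5}$$

Write $X$ and $X'$ for the two models. Let $Q$ be the set of at most $2d$ nodes involved in the given residual pair.

### Case 1: every vector in $\mathcal N(F^+(Q))$ has $y_1=y_2=0$

By (5), each $v$ supported on $Q$ has $|y_1|,|y_2|\le\Gamma M^{-1}\|v^\top X\|$. The difference $X-X'$ vanishes outside $Y_1$ and $Y_2$, where it has norm $O(\sqrt d)$. Hence
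$$\|v^\top(X-X')\|\le O(d\Gamma/M)\,\|v^\top X\|.$$
Lemma 7(b) gives alternative (i), with error $O(d\Gamma/M)$.

### Case 2: some $u\in\mathcal N(F^+(Q))$ has $(y_1,y_2)\ne0$

**Isolating the unmasked direction.** By Lemma 10(b), $u$ spans $\mathcal N(F(Q))$.

If $\mathrm{fp}(u)$ contains a link, then $u$ is not a multiple of a vector in (3), so $|\mathrm{fp}(u)|=2d$. Consequently, for each link $g\in\mathrm{fp}(u)$, the set $Q$ contains exactly one node $Z_{g,t_g}$ of its chain, and $t_g\ge h$. Extend $u$ to $Q$ by giving each such node the coefficient $-\lambda_g(u)(3/2)^{2h-t_g}$, and all other non-core nodes the coefficient zero.

Let $J$ consist of the core errors and the errors $\epsilon_{g,t}$ with $g\in\mathrm{fp}(u)$ and $t>t_g$. By (2), the nonzero variables $\xi=u^\top X$ and $\xi'=u^\top X'$ involve only errors in $J$.

Let $X^0$ be obtained by setting the errors in $J$ to zero. Then

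- $X^0$ is the same in the two models;
- $X^0$ is independent of $(\xi,\xi')$;
- $u^\top X^0=0$.

**Comparison with an ideal model.** Fix any $k$ in the support of the extended vector $u$. The set $F(Q\setminus\{k\})$ is contained in $F(Q)$ and misses an element of $\mathrm{fp}(u)$. Hence $\mathcal N(F(Q\setminus\{k\}))=\{0\}$.

Estimate (4) also holds for $X^0$, since no $\epsilon_{g,0}$ lies in $J$. On $Q$, the difference $X-X^0$ vanishes outside the core, and each core coordinate has norm $O(\sqrt d\,M)$. So for every $w$ supported on $Q\setminus\{k\}$,
$$\|w^\top(X-X^0)\|\le O(dM)\|w^c\|_2\le O(d\Gamma/M)\,\|w^\top X^0\|.\tag{6}$$

Define $\bar X$ on $Q$ by $\bar X_k=X^0_k+\xi/u_k$, and $\bar X_l=X^0_l$ for $l\ne k$. Any $v$ supported on $Q$ can be written as $v=\alpha u+w$ with $w_k=0$, and then
$$v^\top X=\alpha\xi+w^\top X,\qquad v^\top\bar X=\alpha\xi+w^\top X^0 .$$
The two terms of $v^\top\bar X$ are orthogonal. So (6) gives
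$$\|v^\top(X-\bar X)\|\le O(d\Gamma/M)\,\|v^\top\bar X\|.$$
In particular, $\bar X$ is linearly independent, because $X$ is. By Lemma 7(b), every standardized residual within $Q$ is within $O(d\Gamma/M)$ of its counterpart for $\bar X$. The same holds for $X'$, with $\xi'$ in place of $\xi$.

**Computing the ideal residuals.** For each residual $e_{i,A}$ we may choose $k$ separately. There are three possibilities.

1. Suppose $i\in\mathrm{supp}(u)\subset A\cup\{i\}$, and take $k=i$. Since $u^\top X^0=0$, the variable $X_i^0$ lies in the span of $X_A^0$. The ideal residual is $\xi/u_i$.
2. Suppose $\mathrm{supp}(u)\not\subset A\cup\{i\}$, and take $k$ outside $A\cup\{i\}$. The ideal residual is that of $X_i^0$ on $X_A^0$.
3. Suppose $\mathrm{supp}(u)\subset A$, and take any $k\in\mathrm{supp}(u)$. The span of $\bar X_A$ is the orthogonal sum of the spans of $\xi$ and $X_A^0$. The ideal residual is again that of $X_i^0$ on $X_A^0$.

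Which possibility applies does not depend on the model. If neither residual in the pair is of the first kind, we obtain alternative (i). If exactly one is, we obtain (ii). If both are, we obtain (iii).

### The error bound

We have $M\ge\frac23e^{p/(20d^2)}$ and $\log(d\Gamma)=O(d\log p)$. For large enough $c_0$, each error $O(d\Gamma/M)$ above is at most $e^{-p/(25d^2)}$, and is small enough for Lemma 7(b) to apply. ∎

## Appendix D. Consequences

**Proof of Theorem 4.** In each alternative of Theorem 2, a dependence measure takes the same value on the two modified pairs. Its values in $P$ and $P'$ therefore differ by at most $4\Lambda\delta$.

For (i), answer each query with the midpoint of the two values. These answers are permitted in both models, so the output has the same distribution in both. The models orient the edge between $Y_1$ and $Y_2$ oppositely. The output is therefore correct with probability at most $1/2$ in one of them.

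For (ii), a verdict can differ only if $\theta$ lies between the two values. There are at most $p^{4d}$ pairs, and $p^{4d}\le e^{p/(50d^2)}$ for large enough $c_0$. Summing the lengths of the intervals gives the bound. ∎

Corollary 6 follows from Theorems 3 and 4.

**Proof of Proposition 5.** Use standardized uniform errors. Let $Z$ be the last node of a chain of $p-3$ nodes with weights $3/2$, and let $U_s=Z+\epsilon_s$ for $s=1,2$. The two models are
$$\text{I: }\ Y=\tfrac12U_1+\tfrac12U_2+\epsilon_Y,\qquad\qquad\text{II: }\ Y=Z+\tilde\epsilon,$$
where $\tilde\epsilon$ is an independent copy of $\frac12\epsilon_1+\frac12\epsilon_2+\epsilon_Y$. By (1), both lie in $\mathcal F_K(p,2)$ for an absolute $K$.

Let $W$ be the maximum of $\widehat T(\hat e_{Y,\{Z\}},\mathbf x_k)$ over the chain nodes $k$. The chain and $Y$ have the same joint law in the two models, so $W$ has the same law in both. Let $\theta$ be the threshold.

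In model II, a correct run accepts $\{Z\}$ as the parent set of $Y$ after placing the whole chain. This requires $W\le\theta$.

In model I, a correct run places $Y$ after every other node. It tries singletons before pairs, so it must reject $\{Z\}$ at that stage. Thus $\widehat T(\hat e_{Y,\{Z\}},\mathbf x_k)>\theta$ for some $k\ne Y$.

On the event of Lemma 8, the standardized sample vectors of $U_s$ and $Z$ differ by $O((2/3)^p)$. The statistics for $U_s$ and $Z$ then differ by at most some $\gamma=O((2/3)^p)$. So on this event, a correct run in model I requires $W>\theta-\gamma$.

If both success probabilities are at least $2/3$, then
$$\Pr(\theta-\gamma<W\le\theta)\ge\tfrac13-\tfrac1p\ge\tfrac14 .$$
The left side integrates over $\theta$ to $\gamma$. The set of such thresholds therefore has measure at most $4\gamma$. ∎
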